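# THE COST OF AN UNKNOWN MODE IN UNIMODAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Bickel and Fan (1996) showed that the maximum likelihood estimate of a unimodal density keeps its limit law at a point of nonzero slope when a consistent estimate replaces the true mode. We give finite sample results that assume only independent sampling from a unimodal density. With high probability, the plug-in and known-mode estimates are identical outside an explicit interval. When the mode is chosen by maximum likelihood, their squared Hellinger distance is at most of order $(\log n)/n$, and no estimator attains a smaller order in the worst case. The same estimate obeys a locally adaptive pointwise error bound. In particular, it is consistent at the true mode if the density is finite and continuous there, although the known-mode estimate is not. We also obtain the limit law, at points of nonzero slope, of the linear spline MLE with unknown mode.

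*Key words and phrases:* Grenander estimator, Hellinger distance, local adaptation, MLE, modes, plug-in methods, spacings, unimodal densities.

## 1. Introduction

A unimodal density with known mode $m_0$ can be estimated by maximum likelihood with no smoothing parameter. Write $\hat f_n(\cdot;m_0)$ for this estimate. In practice the mode has to be found from the data, and one would like to know how much is lost by doing so. We first summarize our answers and then relate them to earlier work.

The main theorem of Bickel and Fan (1996) states that $\hat f_n(x;\hat m)$ and $\hat f_n(x;m_0)$ have the same limit law if $\hat m$ is consistent and $f'(x)\ne0$. These authors also introduced a maximum likelihood choice of $\hat m$. They proved it consistent for bounded densities with a unique mode and polynomially decaying tails. Their theory for the density is asymptotic and local, and it leaves out the mode itself.

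In Section 2 we replace equality of limit laws by equality of the estimates. For every unimodal density and every sample size, the two estimates agree with high probability outside an explicit interval, whose size depends on the accuracy of $\hat m$. No smoothness, boundedness or tail condition is needed, and the mode need not be unique.

For the maximum likelihood choice of the mode we also control what happens inside this interval. The resulting density is within $O((\log n)/n)$ of the known-mode estimate in squared Hellinger distance, uniformly over all unimodal densities. A lower bound shows that this is the right order.

We then bound the error at an arbitrary point in terms of the local oscillation of the density. The fitted density has a spike, but the spike is unlikely to fall very close to any given point. As a result, at the true mode it is better to estimate the mode than to know it.

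Finally, we show that the limit law of the linear spline MLE is unchanged when the mode is unknown. Bickel and Fan expected this estimate to work well but left the question open.

The known-mode theory is due to Grenander (1956), Prakasa Rao (1969) and Groeneboom (1985). Woodroofe and Sun (1993) proved inconsistency at the mode, and Cator (2008) studied local adaptation for monotone functions. The closest precedent for Theorem 1 is Wegman (1970), who showed that his MLE with a modal interval of prescribed length agrees with the known-mode MLE on certain regions for large $n$. The closest precedent for Theorem 2 is Birgé (1997). His minimum distance choice of the mode costs $O(n^{-1/2})$ in $L_1$ for every unimodal density, but an $L_1$ bound of this size gives only $O(n^{-1/2})$ in squared Hellinger distance. Baraud and Birgé (2016) obtained Hellinger risk bounds for $\rho$-estimators, with remainders of order $(\log n)^3/n$ or more. In unimodal regression, Shoung and Zhang (2001) found the rate of the least squares mode up to a logarithm, while Bellec (2018) and Chatterjee and Lafferty (2019) gave global risk bounds. These risk bounds compare an estimate with the truth rather than with the known-mode estimate, and they give no pointwise conclusion.

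## 2. Problems and Main Results

Let $X_1<\cdots<X_n$, $n\ge2$, be the order statistics of an i.i.d. sample from a unimodal density $f$, with law $P$ and distribution function $F$. We take $f$ upper semicontinuous and allow $\sup f=\infty$. Let $M=\{f=\sup f\}$ be the interval of modes, and fix any $m_0\in M$.

For $x<m$, let $\hat f_n(x;m)$ be the right derivative of the greatest convex minorant of the empirical distribution function $F_n$ on $(-\infty,m]$. For $x>m$, use the left derivative of the least concave majorant on $[m,\infty)$. The estimates of Bickel and Fan (1996) are
$$\hat m_{MLE}=X_{\hat\jmath},\qquad \hat f_{MLE}=\frac n{n-1}\hat f_n(\cdot;\hat m_{MLE}),$$
where $\hat\jmath$ is the smallest maximizer of $\sum_{i\ne j}\log\hat f_n(X_i;X_j)$. The factor $n/(n-1)$ makes up for the omitted observation.

Without smoothness, $|m-m_0|$ is a poor measure of the error in a proposed mode $m$. We use instead
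$$\Delta(m)=\sup_{h>0}\Big(\sqrt{\Gamma(h)}-\sqrt{h\sup_{|y-m|\le h}f(y)}\Big)_+^2,\qquad \Gamma(h)=\sup_yP[y,y+h].\tag{2.1}$$
This compares the heaviest interval of each length with the density near $m$. For $0<\varepsilon<1$, the set $A(\varepsilon)=\{m:\Delta(m)\le\varepsilon\}$ is a compact interval $[a,b]$, and it shrinks to $M$ as $\varepsilon\to0$ (Lemma 2). For $x<y$, put
$$V(x,y)=\sup_{0<h\le(y-x)/2}h\Big(\sqrt{f(y-h)}-\sqrt{f(x+h)}\Big)^2,$$
and enlarge $A(\varepsilon)$ to the interval
$$B(\varepsilon)=\{x<a:V(x,a)\le25\varepsilon\}\cup[a,b]\cup\{x>b:V(b,x)\le25\varepsilon\}.$$
Given $\delta\in(0,1)$, set $\varepsilon_n=126\,n^{-1}\log(n/\delta)$.

**Theorem 1.** *Let $f$ be any unimodal density. With probability at least $1-\delta$, simultaneously for all $\varepsilon\in[\varepsilon_n,1)$,*
$$\hat f_n(x;m)=\hat f_n(x;m_0)\qquad\text{for all }m\in A(\varepsilon)\text{ and all }x\notin B(\varepsilon).$$

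Since the statement is simultaneous in $m$, it applies to any estimate of the mode.

**Corollary 1.** *Suppose that $\operatorname{dist}(\hat m,M)\to0$ in probability. Let $x\notin M$, and assume that $f$ is not constant on the open interval between $x$ and $M$. Then, with probability tending to one, $\hat f_n(\cdot;\hat m)=\hat f_n(\cdot;m_0)$ on the whole closed half-line that starts at $x$ and points away from $M$.*

**Remark 1.** The condition on $x$ holds if $f'(x)\ne0$. In that case Prakasa Rao's theorem gives
$$n^{1/3}\big|\tfrac12f(x)f'(x)\big|^{-1/3}\big(\hat f_n(x;m_0)-f(x)\big)\xrightarrow{\mathcal L}2Z,\tag{2.2}$$
where $Z$ maximizes $W(t)-t^2$ and $W$ is a standard two-sided Brownian motion. Thus Corollary 1 contains Theorem 1 of Bickel and Fan (1996). It also transfers every other weak limit theorem on such half-lines, whether joint, uniform or integrated.

We turn to the maximum likelihood mode. Write $H^2(g,u)=\int(\sqrt g-\sqrt u)^2$.

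**Theorem 2.** *Let $f$ be any unimodal density. With probability at least $1-\delta$, the conclusion of Theorem 1 holds together with*
$$H^2\big(\hat f_{MLE},\hat f_n(\cdot;m_0)\big)\le9\varepsilon_n,\qquad\Delta(\hat m_{MLE})\le25\varepsilon_n.$$

**Corollary 2.** (a) *For every unimodal $f$, $\operatorname{dist}(\hat m_{MLE},M)\to0$ almost surely. For $x$ as in Corollary 1 and $\hat m=\hat m_{MLE}$, the identity in that corollary fails with exponentially small probability.*

(b) *Suppose that $f$ is bounded and that, for some $k\ge1$ and $c>0$, $|f(y)-f(z)|\ge c|y-z|^k$ whenever $y,z$ are near $m_0$ and on the same side of it. Then*
$$\hat m_{MLE}-m_0=O_P\Big(\big(\tfrac{\log n}n\big)^{\frac1{2k+1}}\Big),\qquad\|\hat f_{MLE}-\hat f_n(\cdot;m_0)\|_1=O_P\Big(\big(\tfrac{\log n}n\big)^{\frac{k+1}{2k+1}}\Big)=o_P(n^{-1/2}).$$

**Remark 2.** Under further conditions, Bickel and Fan obtained the rate $(n^{-1/2}\log^2n)^{1/(2k+1)}$ for the mode. Part (b) doubles the exponent of $n$. They also noted that a conjectured sharper rate would allow $\hat f_{MLE}$ to inherit the $L_1$ rate $n^{-1/3}$ from the known-mode estimate. Since the $L_1$ distance between densities is at most $2H$, Theorem 2 gives this conclusion without the conjecture.

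The next result covers points inside $B(\varepsilon)$ as well. Let $\omega(x,h)=\sup_{|y-x|\le h}|\sqrt{f(y)}-\sqrt{f(x)}|$.

**Theorem 3.** *For each $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, such that for all $n\ge2$, all unimodal $f$, all $x$ with $f(x)<\infty$ and all $h>0$,*
$$\Pr\Big\{\Big|\sqrt{\hat f_{MLE}(x)}-\sqrt{f(x)}\Big|>K\Big(\omega(x,h)+\sqrt{\frac{\log n}{nh}}\Big)\Big\}\le\delta.\tag{2.3}$$

**Remark 3.** Hence $\hat f_{MLE}$ is consistent wherever $f$ is finite and continuous. If $f(m_0)-f(y)=O(|y-m_0|^k)$ for some $k>0$, then
$$\hat f_{MLE}(m_0)-f(m_0)=O_P\big((n^{-1}\log n)^{k/(2k+1)}\big).$$
At a twice differentiable mode this is $(n^{-1}\log n)^{2/5}$. By contrast, $\hat f_n(m_0+;m_0)$ does not converge to $f(m_0)$ (Woodroofe and Sun (1993)).

The logarithms in Theorems 2 and 3 are necessary in the worst case.

**Theorem 4.** *Let $\tilde m_n$ and $\tilde f_n\ge0$ be arbitrary estimators. Taking suprema over unimodal $f$ and their modes, we have*

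(a) $\sup\Pr\{\Delta(\tilde m_n)\ge(\log n)/(100n)\}\to1$;

(b) $\sup\Pr\{H^2(\tilde f_n,\hat f_n(\cdot;m_0))\ge(\log n)/(100n)\}\to1$.

(c) *If $\tilde f_n$ is always unimodal, it cannot satisfy Theorem 3 with $\log n$ replaced by a sequence that is $o(\log n)$.*

Lastly, let $\hat f_L$ maximize the likelihood among the continuous unimodal densities on $[X_1,X_n]$ that are linear between consecutive observations. Theorem 5 of Bickel and Fan (1996) states that the analogous maximizer over *decreasing* splines satisfies (2.2), provided that $f$ is a decreasing density on a half-line and $f'(x)\neq0$ at the interior point $x$.

**Theorem 5.** *If $f$ is unimodal and $f'(x)\ne0$, then* (2.2) *holds with $\hat f_L(x)$ in place of $\hat f_n(x;m_0)$.*

## 3. Discussion

We record what the theorems leave unsettled. The numerical constants have not been optimized.

**Flat Shoulders.** If $f$ is constant on an interval adjacent to $M$, then $B(\varepsilon)$ contains that interval for every $\varepsilon$. Theorem 1 says nothing there, although Theorems 2 and 3 still apply.

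**A Fixed Density.** The densities used for Theorem 4 change with $n$, so the logarithms may be unnecessary at a fixed regular density. In particular, Corollary 2(b) falls short by a logarithmic factor of the rate $n^{-1/(2k+1)}$ that Bickel and Fan conjectured for the mode.

**The $L_1$ Distance.** Uniformly over unimodal densities, Theorem 2 gives an $L_1$ cost of order $(n^{-1}\log n)^{1/2}$. This is slightly larger than the bound of Birgé (1997) for his estimator. Our gains over that result are the Hellinger bound, the exact agreement and the pointwise bound.

## 4. Proofs

Let $N$ be the counting measure of the sample, and put $L=n\varepsilon_n>81$. We identify a nonnegative step function with the measure having it as density, and write $\bar\mu(I)=\mu(I)/|I|$ for an interval $I$. For $\mu=N$, or for a compactly supported step function $\mu$, let $\Pi_m\mu$ be obtained from the distribution function of $\mu$ as $\hat f_n(\cdot;m)$ is obtained from $F_n$. Thus $\Pi_mN=n\hat f_n(\cdot;m)$. The max-min formula of isotonic regression (Robertson, Wright and Dykstra (1988), Chapter 1) reads
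$$\Pi_m\mu(x)=\sup_{s\le x}\ \inf_{x<t\le m}\bar\mu[s,t),\qquad x<m.\tag{4.1}$$
Its mirror image holds for $x>m$. When two cases are mirror images, we treat only one.

Let $q$ equal $1/(X_{i+1}-X_i)$ on each spacing $(X_i,X_{i+1})$ and zero outside $[X_1,X_n]$. Then $|q(I)-N(I)|\le1$ for every interval $I$. Also $\Pi_{X_j}q=\Pi_{X_j}N$, and this function is constant on each spacing.

By Pyke (1965), we may write
$$F(X_{i+1})-F(X_i)=E_i/T,\qquad 0\le i\le n,$$
where $X_0=-\infty$, $X_{n+1}=\infty$, the $E_i$ are independent standard exponential variables and $T=\sum E_i$. Define
$$\Lambda=\max_{0\le i_1\le i_2\le n}\ \sup_r\sum_{i=i_1}^{i_2}\{\log r_i-(r_i-1)E_i\},$$
where $r$ ranges over positive monotone sequences. Put $\psi(v)=v-1-\log v$, and note that $\psi(v)\ge(\sqrt v-1)^2$.

Theorem 1 rests on two lemmas. The first uses the combinatorial method of Sparre Andersen (1954) and Spitzer (1956), which Groeneboom and Pyke (1983) applied to the Grenander estimator.

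**Lemma 1.** *The event $\Omega=\{\Lambda\le L/9\}$ has probability at least $1-\delta$. On $\Omega$, for $\mu=N$ and $\mu=q$,*
$$\big|\sqrt{\mu(I)}-\sqrt{nP(I)}\big|\le\sqrt L\qquad\text{for all intervals }I.\tag{4.2}$$

**Proof.** Fix a run of $p$ consecutive indices, and let $Y$ be the supremum for this run over nonincreasing $r$. The maximizer is the reciprocal of the nondecreasing isotonic regression of the $E_i$. Hence $Y=\sum_jl_j\psi(\bar E_j)$, where $l_j$ and $\bar E_j$ are the lengths and slopes of the faces of the greatest convex minorant of the partial sums.

Consecutive blocks of lengths $l_1,\dots,l_k$ are the faces exactly when their means increase and the partial sums in each block stay above the chord. Almost surely, exactly one cyclic shift of each block has the latter property. Given the block sums, that property therefore has probability $\prod l_j^{-1}$. Symmetrizing over the order of the blocks gives
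$$\mathbb Ee^{Y/2}=\sum_k\frac1{k!}\sum_{l_1+\cdots+l_k=p}\prod_j\frac{a_{l_j}}{l_j},\qquad a_l=\mathbb E\exp\Big\{\frac l2\,\psi\Big(\frac{E_1+\cdots+E_l}l\Big)\Big\}.$$
This is the coefficient of $z^p$ in $\exp(\sum_la_lz^l/l)$. Chernoff's inequality gives $\Pr\{l\psi((E_1+\cdots+E_l)/l)>t\}\le2e^{-t}$, so $a_l\le3$. Comparison with $(1-z)^{-3}$ yields $\mathbb Ee^{Y/2}\le\binom{p+2}2$. Summing over runs and both directions,
$$\Pr\{\Lambda>t\}\le2\binom{n+2}2\binom{n+3}2e^{-t/2}\le n^7e^{-t/2}.$$
At $t=L/9=14\log(n/\delta)$ this is at most $\delta$.

Taking $r$ constant shows that every sum $S$ of $l$ consecutive $E_i$ satisfies
$$(\sqrt S-\sqrt l)^2\le l\psi(S/l)\le\Lambda.\tag{4.3}$$
If $N(I)=l$, then $TP(I)$ lies between a sum of $(l-1)_+$ and a sum of $l+1$ consecutive $E_i$. Thus $|\sqrt{TP(I)}-\sqrt l|\le\sqrt\Lambda+1$. Likewise $|\sqrt T-\sqrt n|\le\sqrt\Lambda+1$. The left side of (4.2) is therefore at most $2\sqrt\Lambda+3$, which is at most $\sqrt L$ on $\Omega$. ∎

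**Lemma 2.** (i) *$A(\varepsilon)$ is a closed interval, compact if $\varepsilon<1$, and it decreases to $M$ as $\varepsilon\downarrow0$. Moreover, $\Delta(m)\le\Gamma(\operatorname{dist}(m,M))$.*

(ii) *Suppose that $\Delta(m)\le\varepsilon$ and that $f\ge c$ on a closed interval $J$ of length $h$. If $I$ is an interval containing $J$ and contained in the convex hull of $J\cup\{m\}$, then*
$$\sqrt{\bar P(I)}\ge\sqrt c-3\sqrt{\varepsilon/h}.$$

**Proof.** (i) The function $\Gamma$ is the primitive of the decreasing rearrangement of $f$. So $\Gamma(h)/h$ is nonincreasing and tends to $\sup f$ as $h\to0$. It follows that $\Delta(m)>0$ for $m\notin M$. The terms of (2.1) with $h\ge\operatorname{dist}(m,M)$ vanish, which gives the stated bound.

The set $A(\varepsilon)$ is the intersection over $h$ of the closed $h$-neighborhoods of the closed intervals $\{f\ge(\sqrt{\Gamma(h)}-\sqrt\varepsilon)_+^2/h\}$. Such an interval is bounded when $\Gamma(h)>\varepsilon$. This proves (i).

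(ii) Take $y\in I\setminus J$ with $y\ne m$, and put $h_y=\min(h,|y-m|)$. Since $\Gamma(h_y)\ge ch_y$, some $y'$ within $h_y$ of $m$ has $\sqrt{f(y')}\ge\sqrt c-\sqrt{\varepsilon/h_y}$. The point $y$ lies between $y'$ and $J$, so by unimodality $\sqrt{f(y)}$ obeys the same bound. Now
$$\int_{I\setminus J}h_y^{-1/2}dy\le|I|h^{-1/2}+2h^{1/2}\le3|I|h^{-1/2},$$
and $\sqrt{\bar P(I)}\ge|I|^{-1}\int_I\sqrt f$ by Jensen's inequality. ∎

**Proof of Theorem 1.** Work on $\Omega$. Let $A(\varepsilon)=[a,b]$, and let $x<a$ lie outside $B(\varepsilon)$. There is an $h\le(a-x)/2$ with
$$\sqrt{f(a-h)}-\sqrt{f(x+h)}>5\sqrt{\varepsilon/h}.$$
Fix $s\le x$ and put $\lambda=\inf_{x<t\le a}\bar N[s,t)$. Taking $t=x+h$ and using (4.2) with $L\le n\varepsilon$, we get
$$\sqrt{\lambda/n}\le\sqrt{f(x+h)}+\sqrt{\varepsilon/h}.$$
Next let $a<t\le b$. Lemma 2(ii) with $J=[a-h,a]$ and $m=b$, followed by (4.2), gives
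$$\sqrt{\bar N[a-h,t)/n}\ge\sqrt{f(a-h)}-4\sqrt{\varepsilon/h}>\sqrt{\lambda/n}.$$
Also $\bar N[s,a-h)\ge\lambda$ by definition. Since $\bar N[s,t)$ is a weighted mean of these two averages, it is at least $\lambda$.

So the points $t>a$ do not affect the infimum in (4.1). Hence $\hat f_n(x;m)=\hat f_n(x;a)$ for every $m\in[a,b]$, including $m=m_0$. ∎

**Proof of Corollary 1.** Say $x<\min M$. Choose $x<y_1<y_2<\min M$ with $f(y_1)<f(y_2)$, and then $h>0$ with $x+h\le y_1$ and $y_2+h<\min M$. For small $\varepsilon$, Lemma 2(i) gives $a\ge y_2+h$, and so
$$V(x,a)\ge h\big(\sqrt{f(y_2)}-\sqrt{f(y_1)}\big)^2>25\varepsilon.$$
Thus $(-\infty,x]$ misses $B(\varepsilon)$. By Lemma 2(i) again, $\Pr\{\hat m\in A(\varepsilon)\}\to1$. Apply Theorem 1 with $\delta=1/n$. ∎

For Theorem 2 we collect some facts about the likelihood. Put $\ell(g)=\int(q\log g-g)$, with $0\log0=0$. Let $\mathcal G_m$ be the class of compactly supported nonnegative step functions that are nondecreasing to the left of $m$ and nonincreasing to its right.

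**Lemma 3.** *For every real $m$, the following hold.*

(i) *If $g=\Pi_mq$ and $u\in\mathcal G_m$ is positive wherever $g$ is, then $H^2(g,u)\le\ell(g)-\ell(u)$.*

(ii) $\ell(\Pi_mq)\le\ell(\Pi_{\hat m_{MLE}}q)$.

(iii) $\|\Pi_mq-\Pi_mN\|_1\le3$.

**Proof.** (i) The functions $q$ and $g$ have equal mass on each face of the minorant and of the majorant. Hence $\int q\log g=\int g\log g$. The primitive of $q-g$ is nonnegative to the left of $m$ and nonpositive to its right, so summation by parts gives $\int q\log u\le\int g\log u$. Therefore
$$\ell(g)-\ell(u)\ge\int\{g\log(g/u)-g+u\}\ge H^2(g,u).$$

(ii) Replace $\Pi_mq$ by its average on each spacing and by zero outside $[X_1,X_n]$. By Jensen's inequality this does not decrease $\ell$. Averages of a unimodal function over consecutive intervals form a unimodal sequence, so the new function lies in some $\mathcal G_{X_j}$. By (i), its value of $\ell$ is at most
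$$\ell(\Pi_{X_j}q)=\sum_{i\ne j}\log\{n\hat f_n(X_i;X_j)\}-(n-1),$$
and $\hat\jmath$ maximizes this expression.

(iii) Let $q_m$ be formed like $q$ after adding $m$ to the sample. Then $\Pi_mN=\Pi_mq_m$ and $\|q-q_m\|_1\le3$. The map $\Pi_m$ preserves mass, and by (4.1) it preserves order. As in Crandall and Tartar (1980), it is therefore an $L_1$ contraction:
$$\int(\Pi_mp-\Pi_mp')_+\le\int\{\Pi_m(p\vee p')-\Pi_mp'\}=\int(p-p')_+.\qquad∎$$

**Proof of Theorem 2.** Work on $\Omega$, and discard the null event that $m_0$ is an observation. Write $m=\hat m_{MLE}$ and suppose that $m<m_0$. Put $g=\Pi_mq$, $g_0=\Pi_{m_0}q$ and $\phi=Tf$.

*Step 1.* We construct a function that has both $m$ and $m_0$ as modes and nearly maximizes $\ell$. The argument reduces to a constant density, which is the familiar least favorable case in order restricted testing (Robertson and Wegman (1978)).

On $(m,m_0)$, $g$ is nonincreasing and $\phi$ is nondecreasing. Let $z=\sup\{y\in(m,m_0):g(y)>\phi(y)\}$, with $z=m$ if the set is empty. Let $c=\max\{g(z+),\phi(z-)\}$. Then $0<c<\infty$ almost surely, and
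$$\phi\le c\text{ on }(-\infty,z),\quad g\ge c\text{ on }(m,z),\quad\phi\ge c\text{ on }(z,m_0),\quad g\le c\text{ on }(z,\infty).\tag{4.4}$$
Define $u=c$ on $[m,m_0]$ and $u=\min(g,c)$ elsewhere. Then $u\in\mathcal G_m\cap\mathcal G_{m_0}$.

Put $r=g/u$, with $0/0=1$. To the left of $m$, $r=\max(g/c,1)$ is nondecreasing. On $(m,m_0)$, $r=g/c$ is nonincreasing. Outside $[X_1,m_0]$, $r=1$. Wherever $r\ne1$ we have $u=c$, and (4.4) shows that $(r-1)c\ge(r-1)\phi$ almost everywhere. Hence
$$\ell(g)-\ell(u)\le\int_{X_1}^{m_0}\{q\log r-(r-1)\phi\}.\tag{4.5}$$

Let $X_k$ be the last observation below $m_0$. For $i<k$, $r$ is a positive constant $r_i$ on $(X_i,X_{i+1})$, and this spacing contributes $\log r_i-(r_i-1)E_i$. The $r_i$ form at most two monotone runs, so these contributions total at most $2\Lambda$. On $(X_k,m_0)$ we have $g=g(m_0+)\le c$, so $r\le1$. This interval contributes at most $E_k$, and $E_k\le2\Lambda+2$ by (4.3). Thus
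$$\ell(g)-\ell(u)\le4\Lambda+2\le L.$$
By Lemma 3(ii), also $\ell(g_0)-\ell(u)\le L$. Applying Lemma 3(i) at $m$ and at $m_0$, we obtain
$$H^2(g,u)\le L,\qquad H^2(g_0,u)\le L.\tag{4.6}$$

Now $H(n\hat f_{MLE},g)=\sqrt n-\sqrt{n-1}\le1$, and $H^2(g_0,\Pi_{m_0}N)\le3$ by Lemma 3(iii). Therefore
$$\sqrt n\,H\big(\hat f_{MLE},\hat f_n(\cdot;m_0)\big)\le1+2\sqrt L+\sqrt3\le3\sqrt L.$$

*Step 2.* In (2.1) only $h<m_0-m$ matters, and for such $h$ the inner supremum is $f(m+h)$. Take $t=m+h$ in (4.1) and use (4.2). This gives
$$\sqrt{g_0}\le\sqrt{nf(m+h)}+\sqrt{2L/h}\qquad\text{on }[m,m+h/2].$$
Since $u=c$ on this interval, (4.6) implies
$$\sqrt{ch}\le\sqrt{nhf(m+h)}+2\sqrt{2L}.$$
Choose an interval $J\ni m_0$ of length $h$ with $P(J)=\Gamma(h)$. Because $J$ contains $m_0$, the minorant and majorant properties give $q(J)\le\int_Jg_0$. Using (4.2), (4.6) and $u\le c$, we find
$$\sqrt{n\Gamma(h)}\le\Big(\int_Jg_0\Big)^{1/2}+\sqrt L\le\sqrt{ch}+2\sqrt L.$$
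The last two displays give $n\Delta(m)\le(2+2\sqrt2)^2L\le25L$. ∎

**Proof of Corollary 2.** (a) For fixed small $\varepsilon$ and large $n$, choose $\delta=n\exp(-n\varepsilon/3150)$, so that $25\varepsilon_n=\varepsilon$. The claims follow from Theorem 2, Lemma 2(i), the Borel-Cantelli lemma and the proof of Corollary 1.

(b) Taking $h=|m-m_0|/3$ in (2.1) gives $\Delta(m)\ge c'|m-m_0|^{2k+1}$ near $m_0$, for some $c'>0$. Similarly, $V(x,y)\ge c'(y-x)^{2k+1}$ for $x<y$ near $m_0$ and on one side of it. So for fixed $\delta$, the interval $B=B(25\varepsilon_n)$ has length $O((n^{-1}\log n)^{1/(2k+1)})$. This proves the first claim.

On the event of Theorem 2, the complement of $B$ contributes at most $1/n$ to the $L_1$ distance. By the Cauchy-Schwarz inequality, $B$ contributes at most
$$3\sqrt{\varepsilon_n}\Big\{2\Big(\int_B\hat f_n(\cdot;m_0)\Big)^{1/2}+3\sqrt{\varepsilon_n}\Big\}.$$
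By the lemma of Marshall (1970), the distribution function of $\hat f_n(\cdot;m_0)$ is uniformly within $\sup|F_n-F|$ of $F$. The integral is thus at most $P(B)+O_P(n^{-1/2})$, and the second claim follows. ∎

Theorem 3 requires two further lemmas. The first is a standard maximal inequality.

**Lemma 4.** *If $nP[s,s+t]\le\lambda t$ for all $t\ge t_0>0$, then for $v>0$,*
$$\Pr\Big\{\sup_{t\ge t_0}\bar N[s,s+t]>\lambda+v\sqrt{\lambda/t_0}\Big\}\le v^{-2}.$$

**Proof.** Let $U(p)$ count how many of $n$ independent uniform variables on $[0,1]$ are at most $p$. We may realize $N[s,s+t]$ as $U(P[s,s+t])\le U(\lambda t/n)$. The ratio $U(p)/(np)$ is at most one for $p\ge1$. On $(0,1]$ it is a reverse martingale with mean one and variance at most $1/(np)$. Apply Kolmogorov's maximal inequality over $p\ge\lambda t_0/n$. ∎

The next lemma keeps the spike away from a given point. Its shift argument is in the spirit of the bounds of Samorodnitsky and Shen (2013) for the location of the maximum of a stationary process.

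**Lemma 5.** *Given $D\ge1$ and $\delta>0$, there is an $\eta>0$ with the following property. Let $n\ge2$, $\sigma\ge0$, $\rho>0$ and $w=1/(n\rho^2)$. Suppose that the sampling density $f$ satisfies*

(i) *$|\sqrt{f(y)}-\sigma|\le\rho$ for $|y-x|\le w\log n$;*

(ii) *$\bar P(I)\le(\sigma+D\rho)^2$ for all intervals $I\ni x$.*

*Then $\Pr\{|\hat m_{MLE}-x|\le\eta w\}\le\delta$.*

**Proof.** Otherwise there is a sequence of instances with $\eta\to0$ along which the probability exceeds $\delta$. All limits below are along this sequence. By location and scale equivariance, take $x=0$ and $w=1$, so that $\rho=n^{-1/2}$.

Put $\kappa=n\sigma^2$. Since $\hat m_{MLE}$ is an observation, (ii) gives $\delta\le2\eta(\sqrt\kappa+D)^2$. Thus $\kappa\to\infty$. By (i), $2(\sqrt\kappa-1)^2\log n\le n$. Hence $n\to\infty$ and $\sigma\to0$.

*Step 1: flattening.* Let $\tilde f$ equal $f$ outside $[-1,1]$, and equal the average $c$ of $f$ over $[-1,1]$ inside. There $|f-c|\le4\sigma\rho$ and $c\ge(\sigma-\rho)^2$, so $\int(f-\tilde f)^2/\tilde f=O(1/n)$. The likelihood ratio of the two samples therefore has a bounded second moment under $\tilde f$. By the Cauchy-Schwarz inequality, we reach a contradiction if we show that
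$$\Pr\{|\hat m_{MLE}|\le\eta\}\to0\quad\text{under }\tilde f.\tag{4.7}$$

From now on we sample from $\tilde f$. Put $\nu=nc$, so that $|\sqrt\nu-\sqrt\kappa|\le1$. By (ii) and the bound $n|f-\tilde f|\le4\sqrt\kappa$ on $[-1,1]$, there is a constant $D'$ such that $N[0,t]$ and $N[-t,0]$ have means at most $(\nu+D'\sqrt\nu)t$ for all $t>0$.

*Step 2: localization.* Fix $\zeta>0$. Choose $v$ with $v^{-2}\le\zeta/4$, put $\gamma=D'+2v+1$, and define
$$Q(t)=\int_0^tq,\qquad Y(t)=\frac{Q(t)-\nu t}{\sqrt\nu}-\gamma t.$$
By Lemma 4 with $t_0=1/4$, eventually $Y<0$ on $[1/4,\infty)$ with probability at least $1-\zeta/4$.

Since $c\to0$ and $\nu\to\infty$, Donsker's theorem shows that $Y$ converges weakly on $[-1,1]$ to $W(t)-\gamma t$. The maximum of this limit over $[0,1/4]$ is almost surely positive, while its maximum over $[-2\tau,2\tau]$ tends to zero with $\tau$. So we can fix $\tau\in(0,1/8)$ such that eventually, with probability at least $1-\zeta/2$, the maximum of $Y$ over $[-2\tau,\infty)$ is attained only in $(2\tau,1/4)$. As $Y$ is piecewise linear, it is then attained at an observation $\beta$.

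The mirror argument gives an observation $\alpha\in(-1/4,-2\tau)$. Let $G$ be the event that both exist. Eventually $\Pr(G)\ge1-\zeta$.

On $G$, let $m$ be any observation in $[-2\tau,2\tau]$. A line through $(\beta,Q(\beta))$ majorizes $Q$ on $[m,\infty)$, so the least concave majorant touches $Q$ at $\beta$. Likewise the greatest convex minorant touches $Q$ at $\alpha$. Thus $g=\Pi_mq$ does not depend on $m$ outside $[\alpha,\beta]$. Inside, it is determined by $m$ and the observations in $[\alpha,\beta]$. The profile log-likelihood equals $\int g\log g$ plus a constant, so its differences between such $m$ are determined by these observations.

Now delete all observations outside an interval containing $[-1/4,1/4]$. This leaves $q$ unchanged on $[\alpha,\beta]$ and does not increase it elsewhere. So $\alpha$ and $\beta$ remain points of contact, and the differences just described are unchanged.

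*Step 3: shifting.* For $|y|\le\tau/4$, compute the profile likelihood from the observations in $[y-1/2,y+1/2]$ alone. Let $m(y)$ be its smallest maximizer among the observations in $[y-\tau,y+\tau]$. Let $G_y$ be the event that $m(y)$ exists and $|m(y)-y|\le\eta$. Since $\tilde f$ is constant on $[-1,1]$, the probability $\pi=\Pr(G_y)$ does not depend on $y$.

By Step 2, on $G$ the point $m(y)$ is also the smallest maximizer in $[y-\tau,y+\tau]$ of the profile likelihood of the full sample. Suppose that $\eta<\tau/4$ and that $G$, $G_y$ and $G_{y'}$ all occur. Then $m(y)$ and $m(y')$ lie in $[-\tau/2,\tau/2]$, which is contained in both search windows. So they coincide, and $|y-y'|\le2\eta$.

Hence, for any $R$ fixed distinct values of $y$, the events $G\cap G_y$ are eventually disjoint, and $R(\pi-\zeta)\le1$. Also $G\cap\{|\hat m_{MLE}|\le\eta\}\subset G_0$. The upper limit of the probability in (4.7) is thus at most $1/R+2\zeta$. Since $R$ and $\zeta$ are arbitrary, (4.7) follows. ∎

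**Proof of Theorem 3.** Put $\sigma=\sqrt{f(x)}$ and $\rho=\omega(x,h)+\sqrt{(\log n)/(nh)}$, which we may assume finite. Let $m=\hat m_{MLE}$, which differs from $x$ almost surely, and let $\hat\sigma=\hat f_n(x;m)^{1/2}$. Put $\varepsilon=25\varepsilon_n$. There is a $D>1$, depending only on $\delta$, such that
$$\sqrt{2\varepsilon/h}\le(D-1)\rho.$$
Work on $\Omega$, where $m\in A(\varepsilon)$ by Theorem 2.

For the lower bound, say $x<m$ and take $s=x-h$ in (4.1). Lemma 2(ii) with $J=[x-h,x]$ and $c=(\sigma-\rho)_+^2$, together with (4.2), gives
$$\hat\sigma\ge\sigma-\rho-4\sqrt{\varepsilon/h}\ge\sigma-4D\rho.$$
For the upper bound we distinguish two nonrandom cases.

*Case 1: $2\Gamma(h/2)/h>(\sigma+D\rho)^2$.* Using the length $h/2$ in (2.1), we get $\Delta(y)>\varepsilon$ whenever $|y-x|\le h/2$. So the interval $A(\varepsilon)$, which contains $m$ and $m_0$, lies on one side of $[x-h/2,x+h/2]$, say the right. Then $\sqrt f\le\sigma+\rho$ on $(-\infty,x+h/2]$. Taking $t=x+h/2$ in (4.1) and using (4.2), we obtain $\hat\sigma\le\sigma+D\rho$.

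*Case 2: $2\Gamma(h/2)/h\le(\sigma+D\rho)^2$.* Let $w=1/(n\rho^2)$. Condition (i) of Lemma 5 holds because $w\log n\le h$. Condition (ii) holds for $|I|\le h$ by the definition of $\rho$, and for longer intervals because $\Gamma(t)/t$ is nonincreasing. So $|m-x|>\eta w$ except with probability $\delta$.

If $m>x+\eta w$, then (4.1) gives $n\hat\sigma^2\le\sup_{s\le x}\bar N[s,x+\eta w)$. A mirror bound holds if $m<x-\eta w$. Apply Lemma 4 and its mirror image with $\lambda=n(\sigma+D\rho)^2$, $t_0=\eta w$ and $v=\delta^{-1/2}$. Except with a further probability $2\delta$,
$$\hat\sigma\le\sigma+D\rho+(\eta\delta)^{-1/2}\rho.$$

It remains to normalize. The ratio $\hat f_{MLE}(x)^{1/2}/\hat\sigma=\sqrt{n/(n-1)}$ lies between $1$ and $1+1/n$. Since $2h(\sigma-\rho)_+^2\le1$, we have $\sigma/n\le2\rho$. This proves (2.3) with $4\delta$ on the right, which suffices. ∎

**Proof of Theorem 4.** We hide a small bump at an unknown place, a standard device in multiscale inference (see Dümbgen and Walther (2008)). Put $w=n^{-1/2}$, $d^2=(\log n)/(4n)$ and $\theta=d/\sqrt w$, so that $\theta\to0$. For $1\le i\le R=\lfloor\sqrt n/5\rfloor$, let
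$$J_i=[4iw,(4i+1)w],\qquad f_i=\frac{1_{[0,1]}+\theta1_{J_i}}{1+\theta w}.$$
Let $\xi_i$ be the likelihood ratio of a sample from $f_i$ to a uniform sample. Under the uniform law, $\mathbb E\xi_i^2\le(1+\theta^2w)^n\le n^{1/4}$. Hence every rule $\hat\imath$ for selecting an index satisfies
$$\frac1R\sum_i\Pr{}_{f_i}\{\hat\imath=i\}=\frac1R\,\mathbb E\xi_{\hat\imath}\le\frac1R\Big(\sum_i\mathbb E\xi_i^2\Big)^{1/2}\to0.\tag{4.8}$$
In each part we show that a more accurate estimator would identify $i$, contrary to (4.8).

(a) Under $f_i$, if $\operatorname{dist}(m,J_i)>w$, then
$$\Delta(m)\ge w(\sqrt{1+\theta}-1)^2/(1+\theta w)\sim d^2/4.$$
So for large $n$, $\Delta(\tilde m_n)<d^2/25$ implies that $J_i$ is the interval nearest to $\tilde m_n$.

(b) Write $\hat f=\hat f_n(\cdot;m_0)$, with any $m_0\in J_i$. Note that $(nw)^{-1/2}=o(\theta)$. Under $f_i$, uniformly in $i$,
$$\int_{J_i}\hat f\ge N(J_i)/n=w\{1+\theta+o_P(\theta)\}.$$
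Use (4.1) with $t$ an endpoint of $J_i$, and Lemma 4 with $\lambda=n$ and $t_0=w$. This shows that $\hat f\le1+o_P(\theta)$ uniformly over points at distance at least $w$ from $J_i$. Therefore
$$\Big(\int_{J_i}\hat f\Big)^{1/2}-\max_{l\ne i}\Big(\int_{J_l}\hat f\Big)^{1/2}\ge d\{1/2-o_P(1)\}.$$
Replacing $\hat f$ by $\tilde f_n$ changes each square root by at most $H(\tilde f_n,\hat f)$. Outside an event of vanishing probability, $H(\tilde f_n,\hat f)<d/5$ thus implies that $i$ is the unique maximizer of $l\mapsto\int_{J_l}\tilde f_n$.

(c) Let $x_i$ be the center of $J_i$. Apply the supposed bound with $\delta=1/4$ and $h=w/4$ at $x_i$ and at $x_i\pm w$. At these points $\omega=0$, so the bound is $o(\theta)$. For large $n$, with probability at least $1/4$, $\tilde f_n(x_i)$ then exceeds both $\tilde f_n(x_i-w)$ and $\tilde f_n(x_i+w)$. By unimodality, $i$ is the unique maximizer of $l\mapsto\tilde f_n(x_l)$. ∎

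**Proof of Theorem 5.** Put $z_1=X_1$, $z_{n+1}=X_n$ and $z_i=(X_{i-1}+X_i)/2$ for $2\le i\le n$. Let $\tilde q$ be the step function giving unit mass to each cell $(z_i,z_{i+1})$, and form $\ell$ with $\tilde q$ in place of $q$. Take $\delta=1/n$ and work on $\Omega$. Since $|\tilde q(I)-N(I)|\le2$, (4.2) holds for $\tilde q$ once $L$ is multiplied by a constant.

A linear spline with values $g_i$ at the $X_i$ has integral $\sum g_i(z_{i+1}-z_i)$. Thus the function $g$ equal to $n\hat f_L(X_i)$ on the $i$th cell maximizes $\ell$ among unimodal functions that are constant on cells. The proofs of Lemma 3(i) and (ii) apply with cells in place of spacings. They show that $g=\Pi_m\tilde q$ for some $m\in\{z_i\}$ and that $\ell(g)\ge\ell(\Pi_{m_0}\tilde q)$.

We first bound $\Delta(m)$. Say $m<m_0$, and let $X_k$ be the last observation below $m_0$. The event $k=1$ has probability tending to zero, so assume $k\ge2$. Repeat Step 1 of the proof of Theorem 2, with $\phi$ obtained from $Tf$ by averaging over each spacing $(X_i,X_{i+1})$, $1\le i<k$. This $\phi$ is still nondecreasing to the left of $m_0$, so (4.5) holds with $\tilde q$. Its right side has three parts.

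- The cells $2\le i<k$ contribute $\sum\{\log r_i-(r_i-1)(E_{i-1}+E_i)/2\}\le2\Lambda$.
- The first cell, and the $k$th if it lies to the left of $m_0$, each have $\phi$-mass $e\in[E_i/2,E_i+E_{i+1}]$ for some $i$. Each contributes at most $\psi(e)$, which is $O(\Lambda+1)$ by (4.3).
- On the rest of $(X_1,m_0)$ we have $g=g(m_0+)$, so $r\le1$. The contribution is at most $E_{k-1}+E_k$.

Thus (4.6) holds with a constant multiple of $L$, and Step 2 of that proof gives $\Delta(m)=O_P(n^{-1}\log n)$.

Now say $x>m_0$, and note that $f(x)>0$. As in the proof of Corollary 1, fix $\varepsilon$ so small that a neighborhood $U$ of $x$ lies to the right of $B(\varepsilon)$. Write $A(\varepsilon)=[a,b]$, where $b>m_0$ by Lemma 2(i). The proof of Theorem 1 uses the data only through (4.1) and (4.2). It therefore shows that $g=\Pi_b\tilde q$ on $U$ with probability tending to one.

Let $\hat f_L^+$ be the decreasing spline MLE based on the $n_1$ observations above $m_0$. Let $q^+$ be the analogue of $\tilde q$ for this subsample, and let $m^+$ be its smallest point. The values of $n_1\hat f_L^+$ at the observations in $U$ are those of $\Pi_{m^+}q^+$. With probability tending to one, $m^+\in[m_0,b]$, $q^+=\tilde q$ on $(b,\infty)$, and $q^+$ satisfies (4.2), with the enlarged $L$, for all intervals in $[m^+,\infty)$. The same argument then gives $\Pi_{m^+}q^+=\Pi_b\tilde q$ on $U$. The two observations adjacent to $x$ also lie in $U$ with probability tending to one. Hence
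$$\Pr\{n\hat f_L(x)=n_1\hat f_L^+(x)\}\to1.$$

Given $n_1$, the subsample is i.i.d. from the decreasing density $f/p$ on $[m_0,\infty)$, where $p=1-F(m_0)$. Theorem 5 of Bickel and Fan (1996) gives
$$n_1^{1/3}\big|f(x)f'(x)/(2p^2)\big|^{-1/3}\big(\hat f_L^+(x)-f(x)/p\big)\xrightarrow{\mathcal L}2Z.$$
Since $n_1/n=p+O_P(n^{-1/2})$, the powers of $p$ cancel and the theorem follows. ∎

## References

Baraud, Y. and Birgé, L. (2016). Rho-estimators for shape restricted density estimation. *Stochastic Process. Appl.* **126**, 3888-3912.

Bellec, P. C. (2018). Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.* **46**, 745-780.

Bickel, P. J. and Fan, J. (1996). Some problems on the estimation of unimodal densities. *Statist. Sinica* **6**, 23-45.

Birgé, L. (1997). Estimation of unimodal densities without smoothness assumptions. *Ann. Statist.* **25**, 970-981.

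Cator, E. (2008). Adaptivity and optimality of the monotone least squares estimator for four different models. Technical report, arXiv:0805.1855.

Chatterjee, S. and Lafferty, J. (2019). Adaptive risk bounds in unimodal regression. *Bernoulli* **25**, 1-25.

Crandall, M. G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.* **78**, 385-390.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36**, 1758-1785.

Grenander, U. (1956). On the theory of mortality measurement, Part II. *Skand. Akt.* **39**, 125-153.

Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II, 539-555.

Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* **11**, 328-345.

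Marshall, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*, 174-176. Cambridge University Press.

Prakasa Rao, B. L. S. (1969). Estimation of a unimodal density. *Sankhyā Ser. A* **31**, 23-36.

Pyke, R. (1965). Spacings. *J. Roy. Statist. Soc. Ser. B* **27**, 395-436.

Robertson, T. and Wegman, E. J. (1978). Likelihood ratio tests for order restrictions in exponential families. *Ann. Statist.* **6**, 485-505.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* John Wiley, New York.

Samorodnitsky, G. and Shen, Y. (2013). Is the location of the supremum of a stationary process nearly uniformly distributed? *Ann. Probab.* **41**, 3494-3517.

Shoung, J.-M. and Zhang, C.-H. (2001). Least squares estimators of the mode of a unimodal regression function. *Ann. Statist.* **29**, 648-665.

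Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* **2**, 195-223.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* **82**, 323-339.

Wegman, E. J. (1970). Maximum likelihood estimation of a unimodal density, II. *Ann. Math. Statist.* **41**, 2169-2174.

Woodroofe, M. and Sun, J. (1993). A penalized maximum likelihood estimate of $f(0+)$ when $f$ is non-increasing. *Statist. Sinica* **3**, 501-515.
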